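# Exact Power Envelopes and Optimal Categorical Weights for High-dimensional Homogeneity Tests with Many Categories

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the limiting maximin power for testing that high-dimensional mean vectors, or covariance matrices, agree across a diverging number of randomly sampled categories. We assume a diffuse covariance spectrum, eighth-moment and fourth-cumulant bounds and, for means, nearly equal covariances and a bound on large effects. When the category probabilities are known and satisfy a negligibility condition, the power envelope is an explicit normal curve, for any degree of imbalance. When they are unknown, and the expected counts lie in a known bounded range that is not too wide, a quadratic program gives the local envelope. The two envelopes can correspond to different polynomial rates. Categorically weighted statistics attain the first and come arbitrarily close to the second. The weights of Guo, Song and Cui are optimal when all categories are large, but not in general.

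*Key words and phrases:* Categorical weight, High-dimension, Homogeneity, K-sample problem, Sharp minimax power.

## 1. Introduction

Comparisons of high-dimensional measurements across families, clones or sites involve many groups, most of which may be small. The weight given to each group then has a substantial effect on power. It is therefore important to know which weights are best, and whether a test of some entirely different form could do better.

For mean vectors, Bai and Saranadasa (1996) and Chen and Qin (2010) construct two-sample tests, and Hu et al. (2017) treat $R>2$ groups. For covariance matrices, Li and Chen (2012) give a two-sample test, and Zhang et al. (2018) and Zheng et al. (2020) treat $R>2$. Mei et al. (2024) let $R$ diverge together with every group size. Guo, Song and Cui (preprint), hereafter GSC, regard the group label as a random variable and weight the groups by their estimated probabilities. They derive normal limits for fixed $R$, and suggest that their weights make the best use of the label. They support this by simulation.

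Existing optimality results concern other settings. Hallin and Paindaveine (2009) consider fixed dimension and fixed $R$. For one Gaussian covariance matrix, Cai and Ma (2013) find the minimax rate, and Butucea and Zgheib (2016) find sharp constants in the sense of Ingster and Suslina (2003). Hansen et al. (2026) derive an envelope for Frobenius tests under a mixture of dense alternatives. Cai et al. (2024) obtain rates for many multinomial groups. We know of no published sharp bound for homogeneity tests with small, unbalanced and non-Gaussian groups.

In this study, we solve that problem in the random-label model of GSC, with $R\to\infty$. Under the conditions of Sections 2 and 3, there are three findings.

1. A category observed $j$ times carries information $j(j-1)$ about heterogeneity of means and $j(j-3)_+$ about heterogeneity of covariances. These numbers determine the best power of *any* test that knows the category probabilities.
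2. When the probabilities are unknown, the best power is governed by a quadratic program, whose solution gives the optimal weights. Not knowing the probabilities can cost a power of $n$.
3. The GSC weights are optimal when all categories are large. At the other extreme, with unknown and possibly very small probabilities, an optimal covariance test uses only the categories observed exactly four times.

Several ingredients have precedents. Kotekal and Kundu (2023) use kurtosis to hide heteroskedasticity. Canonne et al. (2018) match distributions on up to three observations per stratum. They, like Chan et al. (2014), also hide rare cells among common ones. Our quadratic program is a minimax linear problem of the kind studied by Donoho (1994), applied to the frequencies of frequencies of Good (1953). To obtain exact constants, we bound the derivative of the power along a path of priors. This step is modelled on the semigroup argument of Bakry and Ledoux (1996), and uses the integration by parts that underlies the van Trees inequality.

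Sections 2 and 3 treat known and unknown probabilities, respectively. Section 4 describes the computation, and Section 5 concludes. All proofs are in Section 6.

## 2. Homogeneity Tests with Known Category Probabilities

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d., with $X_i\in\mathbb R^p$ and $P(Y_i=r)=p_r>0$ for $r=1,\dots,R$. Write $\pi=(p_r)$, $\lambda_r=np_r$ and $N_r=\#\{i:Y_i=r\}$. Category $r$ has mean $\mu_r$ and covariance $\Sigma_r$. All of these may depend on $n$.

Let $\vartheta_r=\mu_r$ in the mean problem and $\vartheta_r=\Sigma_r$ in the covariance problem. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm. We test
$$H_0:\vartheta_1=\cdots=\vartheta_R,$$
and measure departures by the GSC index
$$\mathcal I=\sum_r p_r|\vartheta_r-\bar\vartheta|^2,\qquad \bar\vartheta=\sum_rp_r\vartheta_r .$$

### 2.1 Measuring the information in a category

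Fix a reference covariance matrix $\Sigma$, and put $\tau=\mathrm{tr}(\Sigma^2)$ and $d=\tau/\|\Sigma\|^2$. The following notation lets us treat both problems together.

| Problem | $j_0$ | $a(j)$ | $\kappa$ |
|---|---|---|---|
| Means | 2 | $j(j-1)$ | $(2\tau)^{1/2}$ |
| Covariances | 4 | $j(j-3)_+$ | $2\tau$ |

**Definition 1.** With $g_r=E\,a(N_r)$, the effective number of categories is
$$D=\sum_r\lambda_r^2/g_r .$$

For means, $D\sim R$. For covariances, the Poisson approximation gives, uniformly in $r$,
$$g_r\sim\lambda_r^2(1+e^{-\lambda_r})-2\lambda_r(1-e^{-\lambda_r}).$$

Let $\hat I_{rr'}$ be the unbiased estimator of $|\vartheta_r-\vartheta_{r'}|^2$ of Chen and Qin (2010) or Li and Chen (2012). Take weights $w_r\ge0$ that depend only on the labels, with $w_r=0$ if $N_r<j_0$. Summing over categories with $N_r\ge j_0$, define
$$T_w=\frac{\sum_{r<r'}w_rw_{r'}\hat I_{rr'}}{\sum_r w_r},\qquad \sigma_w^2=\sum_r\frac{w_r^2}{a(N_r)},\qquad u_r=\frac{w_r^2}{a(N_r)\sigma_w^2}.$$
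Let $S_r$ be the unbiased sample covariance of category $r$. Obtain $\hat\kappa$ from $\kappa$ by replacing $\tau$ with $\hat\tau=\sum_{r\ne r'}u_ru_{r'}\mathrm{tr}(S_rS_{r'})$. The weighted test rejects when
$$T_w>z_\alpha\hat\kappa\sigma_w, \tag{2.1}$$
where $z_\alpha$ is the upper $\alpha$ quantile of $\mathcal N(0,1)$. When every $N_r\ge j_0$, the choice $w_r=N_r$ gives the two GSC statistics up to scale.

### 2.2 Main results for known probabilities

Fix $K\ge200$ and a sequence $\eta_n\to0$ with $\eta_n\ge d^{-1/2}$.

**Condition 1.** $d\to\infty$ and $\|\Sigma\|\,\mathrm{tr}(\Sigma)\le K\tau$.

**Condition 2.** In each category, $\varepsilon=X-\mu_r$ satisfies $E(u^T\varepsilon)^8\le K(u^T\Sigma u)^4$ for all $u$. Its fourth cumulant tensor has Frobenius norm at most $K\eta_n\tau$.

**Condition 3.** In the covariance problem, $|\bar\vartheta-\Sigma|^2\le\mathcal I$. In the mean problem, $|\Sigma_r-\Sigma|^2\le K\eta_n\tau$ for all $r$, and $\sum_rp_r|\vartheta_r-\bar\vartheta|^4\le K\kappa\mathcal I$.

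**Condition 4.** $R\to\infty$ and $\max_r\lambda_r/g_r=o(\sqrt D)$.

Condition 1 holds if $p\to\infty$ and the eigenvalues of $\Sigma$ are bounded away from zero and infinity. No relation between $p$ and $n$ is imposed. For suitable $K$, Condition 2 covers the independent component model of GSC with bounded eighth moments and $\Sigma_r\preceq C\Sigma$. It also allows the shape of the distribution to vary between categories.

In the covariance problem, Condition 3 ties $\Sigma$ to the pooled covariance and leaves the means unrestricted. In the mean problem, it requires nearly equal covariances, and prevents the index from being carried by a few huge effects. Condition 4 is a Lindeberg condition. For equal probabilities and $R\to\infty$, it reads $R=o(n^2)$ for means and $R=o(n^{4/3})$ for covariances.

For a set $\mathcal P$ of probability vectors, consider all models with $\pi\in\mathcal P$ that satisfy Conditions 2 and 3. Define
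$$\beta_n(\mathcal P,v)=\sup_\phi\ \inf_{\mathcal I\ge v}E\phi ,$$
where $\phi$ ranges over all tests with $E\phi\le\alpha$ whenever $\mathcal I=0$. These tests may use $\Sigma$ and $\mathcal P$.

**Theorem 2.1.** *Under Conditions 1–4, in either problem and for every $s>0$,*
$$\beta_n\big(\{\pi\},\,s\kappa\sqrt D/n\big)\longrightarrow\Phi(s-z_\alpha).$$
*The test (2.1) with $w_r=\lambda_ra(N_r)/g_r$ has asymptotic level $\alpha$ and attains this limit. If $\min_r\lambda_r\to\infty$, then $D\sim R$, and the weights $w_r=N_rI(N_r\ge j_0)$ also attain it.*

**Remark 1.** Suppose that $p_r=1/R$ and $n/R\to\lambda\in(0,\infty)$. The optimal weights are then proportional to $a(N_r)$. Let $N$ be Poisson with mean $\lambda$. By Lemmas S2 and S3, using the GSC weights on the categories with $N_r\ge j_0$ multiplies $s^2$ by
$$\frac{\{E(N;N\ge j_0)\}^2}{E\,a(N)\;E\{N^2/a(N);N\ge j_0\}}<1 .$$
This factor is about $0.75$ for means at $\lambda=2$, and $0.70$ for covariances at $\lambda=4$.

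## 3. Homogeneity Tests with Unknown Category Probabilities

The weights in Theorem 2.1 involve $\lambda_r$, which cannot be estimated consistently when it is bounded. Suppose now that we know only that
$$\pi\in\Pi=\{\pi:\ \lambda_-\le np_r\le\lambda_+\text{ for all }r\}.$$
The number of categories is also unknown.

### 3.1 Measuring the information in the counts

Let $P_\lambda(j)=e^{-\lambda}\lambda^j/j!$, $f_\pi(j)=\sum_rP_{\lambda_r}(j)$ and $f=f_\pi(j_0)$.

**Definition 2.** For $j_0\le J\le\infty$, let
$$D_J^*=\inf\Big\{\sum_{j=j_0}^Jf_\pi(j)\frac{w(j)^2}{a(j)}:\ w\ge0,\ \sum_{j=j_0}^Jw(j)P_\lambda(j)\ge\lambda\ \text{ for all }\lambda\in[\lambda_-,\lambda_+]\Big\}, \tag{3.1}$$
and write $D^*=D^*_\infty$.

For finite $J$, let $\hat w$ solve (3.1) with $f_\pi(j)$ replaced by $\hat f(j)=\#\{r:N_r=j\}$. Set $\hat w(j)=0$ for $j\notin[j_0,J]$.

### 3.2 Main results for unknown probabilities

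**Condition 5.** $\lambda_+=O(1)$, $f\to\infty$, and either $\lambda_-\to0$ or $\liminf\lambda_->0$. For some $c>0$, we have $\lambda_+/\lambda_-\ge1+c$ and $(\lambda_+/\lambda_-)^{j_0-1}=O(f^{1/2-c})$.

The following neighbourhood consists of the probability vectors that produce nearly the same frequencies of counts as $\pi$:
$$\Pi_\delta(\pi)=\Big\{\pi'\in\Pi:\ \sum_{j\ge j_0}|f_{\pi'}(j)-f_\pi(j)|\le\delta f\Big\}.$$

**Theorem 3.1.** *Let $\pi\in\Pi$, and assume Conditions 1–3 and 5. In either problem, fix $s>0$ and $\delta>0$, and put $v_n=s\kappa\sqrt{D^*}/n$.*

*(a) We have $\limsup\beta_n(\Pi_\delta(\pi),v_n)\le\Phi(s-z_\alpha)$.*

*(b) Take $J=j_0$ if $\lambda_-\to0$, and a sufficiently large fixed $J$ otherwise. At $\pi$, the test (2.1) with $w_r=\hat w(N_r)$ has asymptotic level $\alpha$. Its power is at least $\Phi(s-z_\alpha)-\delta-o(1)$, uniformly over $\mathcal I\ge v_n$.*

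*(c) If $\lambda_-\to0$, then $D^*\sim2f_\pi(2)/\lambda_-^2$ for means and $D^*\sim144f_\pi(4)/\lambda_-^6$ for covariances.*

The test in (b) does not use $\pi$, $R$ or $\Sigma$. For the $J$ used in (b), $D^*_J$ varies by a factor $1+O(\delta)$ over $\Pi_\delta(\pi)$. Hence the bound in (a) is sharp as $\delta\downarrow0$.

**Remark 2.** Place half of the probability on categories with $\lambda_r\sim\lambda_+=1$, and half on categories with $\lambda_r\sim\lambda_-=n^{-\gamma}$.

- For means and $0<\gamma<1/2$, we obtain $D\asymp n^{1+\gamma}$ and $D^*\asymp n^{1+2\gamma}$.
- For covariances and $0<\gamma<1/6$, we obtain $D\asymp n^{1+3\gamma}$ and $D^*\asymp n^{1+6\gamma}$.

No member of $\Pi$ has $D$ of larger order. The polynomial loss is therefore due entirely to not knowing the probabilities.

## 4. Implementation

Let $Z_r$ be the sample mean or the sample covariance of category $r$. Let $Q_r$ be the U-statistic estimator of $|\vartheta_r|^2$, and put $W=\sum_rw_r$. Then
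$$T_w=\sum_rw_r\Big(1-\frac{w_r}W\Big)Q_r-\frac1W\Big\{\Big|\sum_rw_rZ_r\Big|^2-\sum_rw_r^2|Z_r|^2\Big\},$$
$$\hat\tau=\Big|\sum_ru_rS_r\Big|^2-\sum_ru_r^2|S_r|^2 .$$
Thus no sum over pairs of categories is needed. For covariances, $Q_r$ can be computed from equation (4.1) of GSC. The program for $\hat w$ is convex and has $J-j_0+1$ variables. When $J=j_0$, it gives equal weight to the categories with $N_r=j_0$, and none to the others.

## 5. Conclusion

This study identifies the exact power available to any homogeneity test with many categories, and the categorical weights that deliver it. The results require $R\to\infty$, and the mean problem is treated only for nearly equal covariances. The least favourable distributions for covariances are not Gaussian, so a test that is valid only under normality may do better when the categories are small. For unknown probabilities, designs that mix bounded and diverging expected counts remain open.

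## 6. Supplementary Material

Below, $C$ and $c$ are positive constants, and $\|\cdot\|_k$ is the $L^k$ norm. We argue along arbitrary sequences of models, which gives the stated uniformity.

### S1. The weighted statistic

Consider one category with $N\ge j_0$ centred observations $\varepsilon_i$. Put $\tilde Z_r=Z_r-\vartheta_r$ and $\tau_r=\mathrm{tr}(\Sigma_r^2)$. Write "avg" for an average over distinct indices. For means, let $E_r=\mathrm{avg}\,\varepsilon_i^T\varepsilon_j$. For covariances, let
$$E_r=\mathrm{avg}\,\langle B_{ij},B_{kl}\rangle,\qquad B_{ij}=\tfrac12(\varepsilon_i-\varepsilon_j)(\varepsilon_i-\varepsilon_j)^T-\Sigma_r .$$

**Lemma S1.** *Uniformly in $r$ and $N\ge j_0$, the variable $E_r$ is centred, and*
$$a(N)\,\mathrm{var}(E_r)=\kappa^2\{(\tau_r/\tau)^{j_0/2}+o(1)\},\qquad \|E_r\|_4\le C\kappa/N,$$
$$|\mathrm{cov}(Z_r)|\le C\kappa/N,\qquad \|\mathrm{cov}(Z_r)\|=o(\kappa)/N .$$

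*Proof.* Condition 2 gives $\Sigma_r\preceq C\Sigma$, $\|\varepsilon_1^T\Sigma\varepsilon_1\|_4\le C\tau$ and $\|\varepsilon_1^T\varepsilon_2\|_8\le C\sqrt\tau$. By repeated use of Burkholder's inequality, a completely degenerate U-statistic of order $k$ with kernel $h$ has $L^4$ norm at most $CN^{-k/2}\|h\|_4$. The claims for means now follow directly.

For covariances, let $B_i=\varepsilon_i\varepsilon_i^T-\Sigma_r$. On symmetric matrices, the operator $\mathcal C=\mathrm{cov}(B_1)$ equals $2\Sigma_r\otimes\Sigma_r$ plus the fourth cumulant tensor. Hence
$$|\mathcal C|^2=2\tau_r^2+o(\tau^2),\qquad \|\mathcal C\|=o(\tau).$$
The bounds on $\mathrm{cov}(Z_r)=\mathcal C/N+2\Sigma_r\otimes\Sigma_r/\{N(N-1)\}$ follow.

We have the orthogonal decomposition into completely degenerate terms
$$E_r=\mathrm{avg}\langle B_i,B_j\rangle-2\,\mathrm{avg}\,\varepsilon_j^TB_i\varepsilon_k+\mathrm{avg}(\varepsilon_i^T\varepsilon_j)(\varepsilon_k^T\varepsilon_l),$$
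which gives the $L^4$ bound. Up to $o(\tau^2)$, the three kernels have second moments $2\tau_r^2$, $\tau_r^2$ and $\tau_r^2$. They are invariant under 2, 2 and 8 permutations of their indices.

Every other permutation gives a cross moment of order $o(\tau^2)$. For the third kernel, it is $\mathrm{tr}(\Sigma_r^4)$. For the second, in an eigenbasis of $\Sigma_r$ with eigenvalues $\ell_i$, it is
$$\sum_i\ell_i|E(B_1\varepsilon_{1i})|^2\le\|\mathcal C\|\,\tau_r .$$
Therefore, with falling factorials $(N)_k$,
$$\mathrm{var}(E_r)=\{4\tau_r^2+o(\tau^2)\}\Big\{\frac1{(N)_2}+\frac2{(N)_3}+\frac2{(N)_4}\Big\}=\frac{4\tau_r^2+o(\tau^2)}{N(N-3)}.\qquad\square$$

Let $\mathcal I_w=\min_\vartheta\sum_rw_r|\vartheta_r-\vartheta|^2$. This quantity is nondecreasing in each weight.

**Lemma S2.** *Condition on the labels, and suppose that $\max_ru_r\to0$. Then*
$$T_w=\mathcal I_w+\kappa\sigma_wG_n+o_P\{\kappa\sigma_w+(\kappa\sigma_w\mathcal I_w)^{1/2}\},$$
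*where $G_n=O_P(1)$, and $\hat\tau=O_P(\tau)$. If also*
$$\sum_ru_r|\Sigma_r-\Sigma|^2=o(\tau), \tag{S.1}$$
*then $G_n\to\mathcal N(0,1)$ in distribution and $\hat\tau/\tau\to1$ in probability.*

*Proof.* Let $\bar\vartheta_w$ be the weighted mean of the $\vartheta_r$. Expanding $T_w$ gives
$$T_w=\mathcal I_w+\sum_rw_rE_r+2\sum_rw_r\langle\vartheta_r-\bar\vartheta_w,\tilde Z_r\rangle-\sum_r\frac{w_r^2}WE_r-\sum_{r\ne r'}\frac{w_rw_{r'}}W\langle\tilde Z_r,\tilde Z_{r'}\rangle .$$
Note that $w_r/N_r\le\sigma_w\sqrt{u_r}$. By Lemma S1, the linear term has variance $o(\kappa\sigma_w\mathcal I_w)$, and the last two terms have variance at most $C\kappa^2\sigma_w^2\max_ru_r$.

Put $G_n=\sum_rw_rE_r/(\kappa\sigma_w)$. Its variance is bounded, and tends to one under (S.1). The fourth moments of its summands add up to at most $C\sum_ru_r^2\to0$, so Lyapunov's theorem applies.

Finally, $E\hat\tau=|\sum_ru_r\Sigma_r|^2-\sum_ru_r^2\tau_r$. Since $\|\mathrm{tr}(S_rS_{r'})\|_2\le C\tau$ and disjoint pairs are independent, $\mathrm{var}(\hat\tau)\le C\tau^2\max_ru_r$. $\square$

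Let $N_r'$ be binomial$(n-1,p_r)$. For functions $h_r$ and vectors $c_r$, the Efron–Stein inequality applied to the labels gives
$$E\Big|\sum_rc_r\{h_r(N_r)-Eh_r(N_r)\}\Big|^2\le\sum_r\lambda_r|c_r|^2E\{h_r(N'_r+1)-h_r(N_r')\}^2. \tag{S.2}$$

**Lemma S3.** *Let $w_r=h_r(N_r)\ge0$ have mean $\lambda_r$, and suppose that $E\{h_r(N_r'+1)-h_r(N_r')\}^2\le b$ for all $r$. If $b=o(n)$ and $b\kappa=o(n\mathcal I)$, then $\mathcal I_w=\{1+o_P(1)\}n\mathcal I$.*

*Proof.* Put $\Delta_r=\vartheta_r-\bar\vartheta$, so that
$$\mathcal I_w=\sum_rw_r|\Delta_r|^2-\Big|\sum_rw_r\Delta_r\Big|^2\Big/W .$$
In both problems, $\sum_rp_r|\Delta_r|^4\le C\kappa\mathcal I$. For covariances, this follows from $|\Delta_r|^2\le C\tau$. Apply (S.2) with $c_r=|\Delta_r|^2$, $\Delta_r$ and $1$ in turn. The first sum has mean $n\mathcal I$ and variance $O(b\kappa n\mathcal I)$. The squared norm is $O_P(bn\mathcal I)$, and $W/n\to1$ in probability. $\square$

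### S2. A least favourable path

We construct priors on the distribution of a single category. Let $\Delta$ denote its mean in the mean problem, and its covariance minus $\Sigma$ in the covariance problem. The *data* of a category are its $N$ observations in the mean problem, and their residuals from the sample mean in the covariance problem.

**Lemma S4.** *For small $\theta>0$, there are priors indexed by $t\in[0,1]$, not depending on $N$, with the following properties. Here $P_t$ is the marginal law of the data, and limits are uniform as $d\to\infty$ and $\theta\to0$.*

*(i) The priors are supported on distributions that satisfy Condition 2 and, in the mean problem, the covariance bound in Condition 3. At $t=0$, we have $\Delta=0$. At $t=1$, we have $E\Delta=0$ and $|\Delta|^2/(\kappa\theta)\to1$ in $L^2$.*

*(ii) If $N<j_0$, then $P_t=P_0$.*

*(iii) If $N\ge j_0$ and $x=\theta\sqrt{a(N)}\to0$, there is a function $\zeta_t$ of the data, centred under $P_t$, such that for every fixed $k$ and all $|h|\le1$,*
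$$\Big|\frac{d}{dt}P_th-xP_t(h\zeta_t)\Big|\le C_kx^k,\qquad\|\zeta_t\|_2\le1+o(1),\qquad\|\zeta_t\|_k\le C_k .$$

*Proof for means.* Put $c_0=(2/\tau)^{1/2}$. Draw $\mu\sim\mathcal N(0,t\theta c_0\Sigma^2)$, and let the observations be $\mathcal N(\mu,\Sigma-t\theta c_0\Sigma^2)$. Then (ii) is immediate, and (i) follows from $\mathrm{tr}(\Sigma^4)\le\tau^2/d$.

After whitening by $\Sigma$, the sample is Gaussian with covariance $I+t\theta L$, where $L=c_0(\mathbf 1\mathbf 1^T-I_N)\otimes\Sigma$. We have $\theta\|L\|\to0$ and $|L|^2/2=a(N)$. The score in $t$ is thus a centred Gaussian quadratic form with variance $\{1+o(1)\}x^2$. This proves (iii).

*Proof for covariances.*

**Step 1: construction.** Choose coordinates in which $A=\Sigma/\|\Sigma\|$ is diagonal. Then $\mathrm{tr}(A^2)=d$ and $\mathrm{tr}(A)\le Kd$. Put
$$\rho=\theta^{3/8},\qquad m=2\theta d/\rho^4=2d\theta^{-1/2}.$$
Draw a Poisson$(m)$ number of directions $v_l=\rho d^{-1/2}A^{1/2}e_l$, where the $e_l$ have independent Rademacher coordinates. Independently give each direction type 0, 1 or 2, with probabilities $1-t$, $t/2$ and $t/2$.

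A coefficient of type $i$ is $\sqrt8$ times a centred Bernoulli$(q_i)$ variable, where
$$q_0(1-q_0)=1/8,\qquad q_1=0,\qquad q_2=1/2 .$$
The three types have variances $1,0,2$ and fourth cumulants $2,0,-8$.

Let $M=\sum_lv_lv_l^T$. If $\|M\|>\theta^{1/8}$, the category is $\mathcal N(0,\Sigma)$. Otherwise, its observations are $\Sigma^{1/2}$ times
$$\sum_lb_{il}v_l+\Omega_i^{1/2}\xi_i,\qquad\Omega_i=I-M+\omega_iA. \tag{S.3}$$
Here $b_{il}$ has the type of $v_l$, $\xi_i\sim\mathcal N(0,I)$, and $d^{1/4}\omega_i$ has density proportional to $\exp\{-1/(1-u^2)\}$ on $(-1,1)$. All these variables are independent.

Let $\mathcal G=\{\|M\|\le\theta^{1/8}/2\}$. There are at most $2m$ directions, except with probability $e^{-m/3}$. Given their number, Chevet's inequality bounds the expected operator norm of the matrix with columns $A^{1/2}e_l$ by $C(\sqrt{\mathrm{tr}A}+\sqrt m)$. This norm is a convex 1-Lipschitz function of the signs, so it has sub-Gaussian deviations (Vershynin, 2018, Theorems 8.7.1 and 5.2.16). Hence $\|M\|\le C\rho^2m/d=2C\theta^{1/4}$ with probability at least $1-Ce^{-cm}$, and
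$$mP(\mathcal G^c)=O(\theta^k)\quad\text{for every }k. \tag{S.4}$$

**Step 2: proof of (i).** A unit projection of the first sum in (S.3) has $L^8$ norm $O(\|M\|^{1/2})$. The eighth-moment constant of (S.3) is therefore at most $105+o(1)$.

The contribution of that sum to the fourth cumulant tensor of an observation has squared norm at most
$$64\|\Sigma\|^4\sum_{l,l'}(v_l^TAv_{l'})^4\le64\|\Sigma\|^4\rho^4\,\mathrm{tr}(AMAM)=o(\tau^2/d).$$
The contribution of $\omega_i$ has norm at most $3\tau\,\mathrm{var}(\omega_i)\le3\tau d^{-1/2}$. Thus Condition 2 holds.

Before truncation, $\Delta=\Sigma^{1/2}(\sum_l\delta_lv_lv_l^T)\Sigma^{1/2}$, where $\delta_l=0,-1,1$ for the three types. At $t=1$, the $\delta_l$ are independent signs, so $E\Delta=0$, with or without truncation. Moreover,
$$|\Delta|^2/\kappa=(2d)^{-1}\sum_{l,l'}\delta_l\delta_{l'}(v_l^TAv_{l'})^2 .$$
We have $v_l^TAv_l=\rho^2$ and $E(v_1^TAv_2)^4\le9\rho^8/d^2$. The last display thus has mean $\theta$ and variance $O\{\theta^2(m^{-1}+d^{-2})\}$. Together with (S.4), this proves (i).

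**Step 3: proof of (ii).** Condition on the directions up to sign, which determines $M$. Take $N=3$ and average over the sign of a direction. Modulo a common shift, each of the six nonconstant patterns of three Bernoulli$(q)$ variables then has probability $q(1-q)/2$. This equals $1/16$ for type 0, and also for an equal mixture of types 1 and 2. Hence the residuals have the same law for all $t$. The case $N<3$ follows by marginalization.

**Step 4: the derivative.** Regard $h$ as a function of the whitened observations (S.3) that is invariant under a common shift. Differentiating the intensity of the Poisson process gives
$$\frac d{dt}P_th=m\,E\{h(\text{one direction of type 1 or 2 added})-h(\text{one direction of type 0 added})\}.$$
By (S.4), we may restrict to $\mathcal G$, on which an added direction does not cause truncation. We set $\zeta_t=0$ off $\mathcal G$ before conditioning on the data.

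Condition on all existing variables except $\xi=(\xi_i)$. We use the Hermite transform $F\mapsto EF(\xi+z)$. If the transform of $F$ is $\sum_\iota c_\iota z^\iota$, with multi-indices $\iota$, then $EF^2=\sum_\iota\iota!\,c_\iota^2$. Denote this norm on power series by $\|\cdot\|_*$.

Adding a direction $v$ replaces $\mathcal N(0,\Omega_i)$ by the law of $b_iv+\mathcal N(0,\Omega_i-vv^T)$. Put $y_i=\Omega_i^{-1/2}z_i$, and let $\chi_j(u)=Ee^{ub-u^2/2}$ for $b$ of type $j$. The density ratio then has transform $\prod_i\chi_j(v^Ty_i)$. Since $v$ is symmetric, the conditional derivative is $\theta E(hF)$, where $F$ has transform
$$\frac m\theta E_vH(v^Ty_1,\dots,v^Ty_N),$$
$$H(u)=\frac12\Big\{\prod_i\chi_1(u_i)+\prod_i\chi_2(u_i)-\prod_i\chi_0(u_i)-\prod_i\chi_0(-u_i)\Big\}.$$
Let $H_j$ and $F_j$ be the parts of degree $j$. The function $H$ is even. The cumulants in Step 1 give $H_0=H_2=0$ and
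$$H_4(u)=\frac18\Big(\sum_{i\ne j}u_i^2u_j^2-\sum_iu_i^4\Big).$$

**Step 5: degrees six and higher.** For $0<\epsilon\le1/2$, the series $\chi_j(\sqrt\epsilon\,\cdot)$ is the transform of a square-integrable density ratio, and it has no linear term. Its squared norm is therefore at most $1+C\epsilon^2$. Taking $\epsilon=1/(2\sqrt N)$ yields $\|H_j\|_*^2\le C(2\sqrt N)^j$.

For independent directions $v$ and $v'$, put $U_i=v^T\Omega_i^{-1}v'$. Then $|U_i|\le C\rho^2$, and Khintchine's inequality gives $EU_i^6\le C\rho^{12}/d^3$. Writing $H=\sum_\iota H_\iota u^\iota$ and using Hölder's inequality, we obtain for $j\ge6$
$$EF_j^2=\frac{m^2}{\theta^2}\sum_{|\iota|=j}\iota!\,H_\iota^2\,E\prod_iU_i^{\iota_i}\le\frac{CN^2}d\,(C\sqrt N\rho^2)^{j-4}.$$
Here $\sqrt N\rho^2=(N\theta)^{1/2}\theta^{1/4}\to0$. Hypercontractivity states that $\|F_j\|_k\le(k-1)^{j/2}\|F_j\|_2$ for $k\ge2$ (Janson, 1997, Chapter 5). Hence
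$$\Big\|\sum_{j\ge6}F_j\Big\|_k=o(N).$$

**Step 6: degree four.** Put $\Gamma_{ij}=y_i^TAy_j$. Taking fourth moments of $v$ shows that $F_4$ has transform
$$\frac1{2d}\sum_{i\ne j}\Gamma_{ij}^2+\frac1{4d}\Big(\sum_{i\ne j}\Gamma_{ii}\Gamma_{jj}-3\sum_i\Gamma_{ii}^2\Big)-\frac4d\sum_lA_{ll}^2H_4(y_{1l},\dots,y_{Nl}). \tag{S.5}$$
The substitution $y_i=\Omega_i^{-1/2}z_i$ multiplies the norm of a homogeneous quartic by at most $1+o(1)$. The last term of (S.5) therefore has norm at most $CN\{\mathrm{tr}(A^4)\}^{1/2}/d=o(N)$.

A polynomial in $y$ acts as the corresponding differential operator on the Gaussian smoothing of $h$. Because $h$ is shift invariant, a polynomial that vanishes on $\{\sum_iy_i=0\}$ contributes nothing.

Let $\Gamma_{i\cdot}=\sum_{j\ne i}\Gamma_{ij}$. The U-centring identity (Székely and Rizzo, 2014) reads
$$V(y):=\frac{a(N)}4\,\mathrm{avg}\{(y_i-y_j)^TA(y_k-y_l)\}^2=\sum_{i\ne j}\Gamma_{ij}^2-\frac{2\sum_i\Gamma_{i\cdot}^2}{N-2}+\frac{(\sum_i\Gamma_{i\cdot})^2}{(N-1)(N-2)} .$$
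On $\{\sum_iy_i=0\}$, we have $\Gamma_{i\cdot}=-\Gamma_{ii}$. We may thus replace the first two terms of (S.5) by
$$\frac{V(y)}{2d}+\frac1d\sum_{i,j}c_{ij}\Gamma_{ii}\Gamma_{jj}, \tag{S.6}$$
where the $c_{ij}$ are bounded and depend only on $N$.

Now $V(z)/(2d)$ is the transform of $a(N)E_r/\kappa$, computed from the Gaussian sample $\Sigma^{1/2}\xi_i$. By Lemma S1, the first term of (S.6) has squared norm at most $\{1+o(1)\}a(N)$.

For the second term, the heat equation shows that $\Gamma_{ii}$ acts as $2\partial/\partial\omega_i$. Let $\varpi$ be the joint density of the $\omega_i$. Averaging over $\omega$ and integrating by parts replaces this term by the multiplier
$$\frac4d\sum_{i,j}c_{ij}\frac{\partial_i\partial_j\varpi}{\varpi}.$$
Each ratio has $L^k$ norm $O(\sqrt d)$. The off-diagonal ratios are products of independent centred variables, and the diagonal ratios are independent and centred. By Burkholder's inequality, the multiplier has $L^k$ norm $O(N/\sqrt d)=o(N)$.

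We have written the derivative as $\theta E(hF')+O(\theta^k)$. The variable $F'$ is centred, and $\|F'\|_2\le\{1+o(1)\}\sqrt{a(N)}$, since $a(N)\ge N^2/4$. By hypercontractivity, $\|F'\|_k\le C_k\sqrt{a(N)}$. Taking $\zeta_t=E(F'\mid\text{data})/\sqrt{a(N)}$ proves (iii). $\square$

### S3. A bound on the power of every test

**Lemma S5.** *Fix the counts. Let $P_{r,t}$ be the law in Lemma S4 at level $\theta_r$, and put $x_r=\theta_r\sqrt{a(N_r)}$. For $\epsilon_r\in[0,1]$, let*
$$\mathbb Q_t=\bigotimes_r\{(1-\epsilon_r)P_{r,0}+\epsilon_rP_{r,t}\}.$$
*Suppose that $\sum_rx_r^k\to0$ for some fixed $k$, and that $\sum_r\epsilon_r^2x_r^2\le s^2+o(1)$. Then, uniformly over tests $\phi$,*
$$\mathbb Q_1\phi\le\Phi\{\Phi^{-1}(\mathbb Q_0\phi)+s\}+o(1).$$

*Proof.* Consider one category with $x>0$, and drop the index $r$. For any event $B$ and any fixed $l$, Lemma S4 and Hölder's inequality give
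$$\Big|\frac d{dt}P_t(B)\Big|\le C_lx\{P_t(B)+x^l\}^{1-1/l}.$$
Hence $|P_t(B)^{1/l}-P_0(B)^{1/l}|\le C_lx$. For fixed $t$, take $B=\{dP_t>(1+\sqrt x)\,dP_0\}$. It follows that $P_t(B)\le C_lx^{l/2}$ for every $l$.

Let $\bar P=(1-\epsilon)P_0+\epsilon P_t$. Outside $B$, we have $dP_t/d\bar P\le1+\sqrt x$. Let $\zeta^*$ be $\zeta_tI(B^c)\,dP_t/d\bar P$, centred under $\bar P$. The centring constant is $O(x^k)$, by the Cauchy–Schwarz inequality. Under $\bar P$, we therefore have $\|\zeta^*\|_2\le1+o(1)$, $\|\zeta^*\|_4\le C$ and
$$\epsilon\frac d{dt}P_th=\epsilon x\bar P(h\zeta^*)+O(x^k).$$

Put $\beta(t)=\mathbb Q_t\phi$. Summing over the categories gives
$$\beta'(t)=\mathbb Q_t(\phi G)+o(1),\qquad G=\sum_r\epsilon_rx_r\zeta_r^* .$$
The summands are independent, $\max_r x_r\to0$, and $\mathrm{var}(G)\le s^2+o(1)$. By Lyapunov's theorem, the $L^1$-Wasserstein distance between $G$ and a normal variable of the same variance tends to zero, uniformly in $t$. The Neyman–Pearson lemma then gives
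$$\beta'(t)\le s\,\Phi'[\Phi^{-1}\{\beta(t)\}]+o(1).$$
Fix $\delta>0$. If $\beta(0)\le1-2\delta$, then $\Phi[\Phi^{-1}\{\beta(0)+\delta\}+(s+\delta)t]$ is a strict supersolution for large $n$, and so dominates $\beta(t)$. Otherwise, the claim holds trivially with error $2\delta$. Let $\delta\downarrow0$. $\square$

Two observations allow us to apply this lemma to the original problem.

First, the function $u\mapsto\Phi\{\Phi^{-1}(u)+s\}$ is concave. If the hypotheses hold in probability over random counts, Jensen's inequality gives the same bound for the unconditional level and power.

Second, in the covariance problem, we give the category means independent $\mathcal N(0,LI)$ priors. As $L\to\infty$ with $n$ fixed, replacing the sample means by independent $\mathcal N(0,LI)$ vectors changes the joint law by $o(1)$ in total variation. It therefore suffices to consider tests based on residuals.

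### S4. Proof of Theorem 2.1

Binomial moments give
$$g_r\asymp\min(\lambda_r^2,\lambda_r^{j_0}),\qquad E\{N_ra(N_r)\}\le C(1+\lambda_r)g_r,\qquad E\,a(N_r)^2\le C(1+\lambda_r)^2g_r .$$
Thus $D\ge cR\to\infty$, and Condition 4 implies that
$$b:=\max_r\lambda_r(1+\lambda_r)/g_r=o(\sqrt D).$$
Since $D\le nb$, we also have $\sqrt D=o(n)$.

*Attainment.* Let $w_r=\lambda_ra(N_r)/g_r$, which has mean $\lambda_r$. We have $\{a(j+1)-a(j)\}^2\le Ca(j+1)$ and $\lambda_rE\,a(N_r'+1)=E\{N_ra(N_r)\}$. So the increment bound in Lemma S3 holds with $Cb$. Hence $\mathcal I_w=\{1+o_P(1)\}n\mathcal I$ whenever $n\mathcal I\ge s\kappa\sqrt D$.

Next, $\sigma_w^2=\sum_r(\lambda_r/g_r)w_r$ has mean $D$. By (S.2), its variance is $O(b^2D)$. Moreover, $\sum_rE\{w_r^2/a(N_r)\}^2\le Cb^2D$. Therefore, in probability,
$$\sigma_w^2/D\to1,\qquad\sum_ru_r^2\to0. \tag{S.7}$$

In the mean problem, (S.1) follows from Condition 3. In the covariance problem, Condition 3 gives $\sum_r\lambda_r|\Sigma_r-\Sigma|^2\le2n\mathcal I$. The left side of (S.1) is then $O_P(bn\mathcal I/D)$, which is $o_P(\tau)$ whenever $n\mathcal I=O(\kappa\sqrt D)$.

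In this range, which includes the null, Lemma S2 gives the stated level and power. If $n\mathcal I/(\kappa\sqrt D)\to\infty$, the first part of Lemma S2 gives power tending to one. Multiplying the test by a factor tending to one makes its level at most $\alpha$.

If $\min_r\lambda_r\to\infty$, then $g_r\sim\lambda_r^2$ uniformly, so $D\sim R$. The weights $N_rI(N_r\ge j_0)$ have means $\{1-o(1)\}\lambda_r$ and bounded increments. They also satisfy $\sigma_w^2/R\to1$ in probability and $u_r\le\min(4,w_r)/\sigma_w^2$. The same argument therefore applies.

*Upper bound on power.* Fix $s'>s$. Give the categories independent priors from Lemma S4, with
$$\theta_r=\frac{s'\lambda_r}{g_r\sqrt D}.$$
Then $\max_r\theta_r\to0$, and the null holds at $t=0$. At $t=1$, Lemma S4(i) gives
$$\sum_rp_r|\Delta_r|^2=\{1+o_P(1)\}\frac{s'\kappa\sqrt D}n,\qquad \sum_rp_r|\Delta_r|^4=o_P\Big(\frac{\kappa^2\sqrt D}n\Big),$$
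$$E\Big|\sum_rp_r\Delta_r\Big|^2\le C\kappa\max_rp_r\theta_r=o(\kappa\sqrt D/n).$$
With probability tending to one, the model thus satisfies Condition 3 and $\mathcal I\ge s\kappa\sqrt D/n$.

We have $x_r^2=s'^2u_r\sigma_w^2/D$, with the optimal weights above. By (S.7), $\sum_rx_r^2\to s'^2$ and $\sum_rx_r^4\to0$ in probability. Lemma S5 with $\epsilon_r=1$ bounds the minimum power by $\Phi(s'-z_\alpha)+o(1)$. Let $s'\downarrow s$. $\square$

### S5. Proof of Theorem 3.1

*The quadratic program and part (c).* Since $\lambda_r\ge\lambda_-$, the ratio $P_{\lambda_-}(j)/f_\pi(j)$ is nonincreasing in $j$. Applying the Cauchy–Schwarz inequality to the constraint at $\lambda_-$ gives
$$\frac1{D^*}\le\sum_j\frac{a(j)P_{\lambda_-}(j)^2}{\lambda_-^2f_\pi(j)}\le\frac{P_{\lambda_-}(j_0)}{\lambda_-^2f}\sum_ja(j)P_{\lambda_-}(j). \tag{S.8}$$
On the other hand,
$$D^*\le D^*_{j_0}=\frac f{a(j_0)}\max_{\lambda_-\le\lambda\le\lambda_+}\Big\{\frac\lambda{P_\lambda(j_0)}\Big\}^2 .$$
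Thus $D^*\asymp f\lambda_-^{2-2j_0}$. If $\lambda_-\to0$, the maximum is eventually attained at $\lambda_-$, and all three members of (S.8) are asymptotic to $1/D^*_{j_0}$. This proves (c).

Since $f\le Cn\lambda_+^{j_0-1}$, Condition 5 also yields
$$\frac{\sqrt{D^*}}n\le\frac{C\lambda_+^{j_0-1}\sqrt{D^*}}f=O(f^{-c}). \tag{S.9}$$

Suppose instead that $\liminf\lambda_->0$. Then $D^*\asymp n$ and $f_\pi(j)\ge cn\lambda_-^j/j!$. If $w$ has objective value $O(n)$, the Cauchy–Schwarz inequality gives
$$\Big\{\sum_{j>J}w(j)P_\lambda(j)\Big\}^2\le C\sum_{j>J}\frac{a(j)(\lambda_+^2/\lambda_-)^j}{j!}.$$
Truncating and rescaling $w$ shows that $D_J^*/D^*\to1$ as $J\to\infty$, uniformly in large $n$.

*Part (b).* For $j_0\le j\le J$, we have $f_\pi(j)\asymp f$. By (S.2) and the Poisson approximation, $\hat f(j)/f_\pi(j)\to1$ in probability. Hence $\sigma_w^2/D_J^*\to1$ in probability. With probability tending to one, we also have
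$$u_r\le CI(N_r\ge j_0)/f,\qquad\max_j\hat w(j)\le b:=C\lambda_-^{1-j_0}=o(\sqrt{D^*}).$$
In the covariance problem, the left side of (S.1) is thus $O_P(\lambda_+^{j_0-1}n\mathcal I/f)$. By (S.9), this is $o_P(\tau)$ when $n\mathcal I=O(\kappa\sqrt{D^*})$. In the mean problem, (S.1) holds by Condition 3.

It remains to bound $\mathcal I_w$ from below when $\mathcal I\ge v_n$. Fix a small $\gamma>0$. Let $h$ be a deterministic function supported on $[j_0,J]$, with $0\le h\le b$ and $\bar h_r:=Eh(N_r)\ge(1-\gamma)\lambda_r$ for all $r$. Then
$$\lambda_rE\{h(N_r'+1)-h(N'_r)\}^2\le b\,[E\{N_rh(N_r)\}+\lambda_rEh(N_r')]\le Cb\,\bar h_r .$$
So Lemma S3 applies to the weights $h(N_r)\lambda_r/\bar h_r$. By monotonicity, any weights $w_r\ge h(N_r)$ satisfy $\mathcal I_w\ge\{1-\gamma-o_P(1)\}n\mathcal I$.

If $J=j_0$, then $\hat w$ is itself such a function whenever $\hat f(j_0)>0$. Otherwise, $b$ is bounded, and rounding $\hat w$ down to a fine fixed grid produces one of boundedly many such functions. As $\gamma$ is arbitrary, $\mathcal I_w\ge\{1-o_P(1)\}n\mathcal I$. Lemma S2 now gives asymptotic level $\alpha$, and power at least $\Phi\{s(D^*/D_J^*)^{1/2}-z_\alpha\}-o(1)$.

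*Part (a).* Fix $s'>s$, a small $\gamma>0$, and then a large $J\ge2j_0$. There is a probability measure $\nu$ on $[\lambda_-,\lambda_+]$ such that
$$\sum_{j\le J}\frac{a(j)}{f_\pi(j)}\Big\{\int\frac{P_\lambda(j)}\lambda\,\nu(d\lambda)\Big\}^2\le\frac{1+o(1)}{D^*}. \tag{S.10}$$
If $\lambda_-\to0$, take the point mass at $\lambda_-$ and use (S.8). Otherwise, take the $\nu$ that minimizes the left side. The minimum is the squared distance from the origin to the convex hull of the vectors $P_\lambda(\cdot)/\lambda$, in the norm dual to the objective of (3.1). By the separating hyperplane theorem, it equals $1/D_J^*\le1/D^*$.

Put $\Lambda_0=\sum_r\delta_{\lambda_r}$ and $\Lambda_1(d\lambda)=n\,\nu(d\lambda)/\lambda$. Project both measures onto $[\lambda_-(1+n^{-1/3}),\lambda_+(1-n^{-1/3})]$, and rescale their masses so that $\int\lambda\,d\Lambda_i=n$. These changes have relative size $O(n^{-1/3})$.

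Draw *ordinary* categories from a Poisson process with intensity $(1-\gamma)\Lambda_0$, and *special* categories from an independent one with intensity $\gamma\Lambda_1$. Number all of them in random order, call the points $\lambda'_r$, and set $p'_r=\lambda'_r/\sum_l\lambda_l'$.

Since $\sum_r\lambda_r'=n+O_P(\sqrt n)$, we have $\pi'\in\Pi$ with probability tending to one. In both regimes, $\int\lambda^{j_0}d\Lambda_1\le Cf$. The mean and variance formulas for Poisson sums then give
$$\sum_{j\ge j_0}|f_{\pi'}(j)-f_\pi(j)|\le C\gamma f+o_P(f).$$
For small $\gamma$, it follows that $\pi'\in\Pi_\delta(\pi)$ with probability tending to one.

Give every category the prior of Lemma S4 at level
$$\theta=s'\sqrt{D^*}/(\gamma n),$$
which is $O(f^{-c})$ by (S.9). Under the null, all categories have $t=0$. Under the alternative, the special categories have $t=1$. They carry probability $\gamma+o_P(1)$, and $\max_rp'_r\to0$. As in Section S4, Condition 3 and $\mathcal I\ge v_n$ then hold with probability tending to one.

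We now enlarge the experiment by drawing independent Poisson counts with means $(1+n^{-1/3})\lambda'_r$. Their total exceeds $n$ with probability tending to one, in which case a random subsample of size $n$ has the original law. Put $f_i(j)=\int P_{(1+n^{-1/3})\lambda}(j)\,d\Lambda_i$. By the marking theorem, given all the counts, the categories are special independently, with probabilities
$$\epsilon_r=\frac{\gamma f_1(N_r)}{(1-\gamma)f_0(N_r)+\gamma f_1(N_r)} .$$
The conditional laws of the data are therefore the $\mathbb Q_0$ and $\mathbb Q_1$ of Lemma S5. We check its two hypotheses.

First, $E\sum_rx_r^k\le C_k\theta^kf$, which tends to zero for large $k$.

Second, consider $\sum_r\epsilon_r^2x_r^2$. By (S.10), the categories with $N_r\le J$ contribute a mean of at most
$$\frac{\theta^2\gamma^2}{1-\gamma}\sum_{j\le J}\frac{a(j)f_1(j)^2}{f_0(j)}\le\frac{s'^2+o(1)}{1-\gamma},$$
with variance $O(\theta^2)$. The other categories contribute a mean of at most
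$$\theta^2\gamma\sum_{j>J}a(j)f_1(j).$$
If $\lambda_-\to0$, this is $O(\lambda_-^{J+2-2j_0})\to0$. Otherwise, $D^*\asymp n$, and it is uniformly small for large $J$. In either case, Markov's inequality controls this contribution.

Apply Lemma S5, and let $n\to\infty$, then $J\to\infty$, and finally $\gamma\downarrow0$ and $s'\downarrow s$. This gives the bound $\Phi(s-z_\alpha)$. $\square$

## References

Bai, Z. and H. Saranadasa (1996). Effect of high dimension: by an example of a two sample problem. *Statistica Sinica 6*, 311–329.

Bakry, D. and M. Ledoux (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae 123*, 259–281.

Butucea, C. and R. Zgheib (2016). Sharp minimax tests for large covariance matrices and adaptation. *Electronic Journal of Statistics 10*. arXiv:1409.1429.

Cai, T. T., Z. T. Ke, and P. Turner (2024). Testing high-dimensional multinomials with applications to text analysis. *Journal of the Royal Statistical Society B 86*. arXiv:2301.01381.

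Cai, T. T. and Z. Ma (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli 19*, 2359–2388.

Canonne, C. L., I. Diakonikolas, D. M. Kane, and A. Stewart (2018). Testing conditional independence of discrete distributions. *Proceedings of STOC*.

Chan, S.-O., I. Diakonikolas, G. Valiant, and P. Valiant (2014). Optimal algorithms for testing closeness of discrete distributions. *Proceedings of SODA*.

Chen, S. X. and Y. L. Qin (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics 38*, 808–835.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics 22*, 238–270.

Good, I. J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika 40*, 237–264.

Guo, W., X. Song, and H. Cui. Homogeneity tests for high-dimensional mean vectors and covariance matrices. *Statistica Sinica*, preprint SS-2022-0048. doi:10.5705/ss.202022.0048.

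Hallin, M. and D. Paindaveine (2009). Optimal tests for homogeneity of covariance, scale, and shape. *Journal of Multivariate Analysis 100*, 422–444.

Hansen, P. R., W. Ploberger, and C. Tong (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

Hu, J., Z. Bai, C. Wang, and W. Wang (2017). On testing the equality of high dimensional mean vectors with unequal covariance matrices. *Annals of the Institute of Statistical Mathematics 69*, 365–387.

Ingster, Y. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kotekal, S. and S. Kundu (2023). Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.

Li, J. and S. X. Chen (2012). Two sample tests for high-dimensional covariance matrices. *Annals of Statistics 40*, 908–940.

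Mei, T., C. Wang, and J. Yao (2024). Many-sample tests for the equality and the proportionality hypotheses between large covariance matrices. arXiv:2409.06296.

Székely, G. J. and M. L. Rizzo (2014). Partial distance correlation with methods for dissimilarities. *Annals of Statistics 42*, 2382–2412.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, C., Z. Bai, J. Hu, and C. Wang (2018). Multi-sample test for high-dimensional covariance matrices. *Communications in Statistics – Theory and Methods 47*, 3161–3177.

Zheng, S., R. Lin, J. Guo, and G. Yin (2020). Testing homogeneity of high-dimensional covariance matrices. *Statistica Sinica 30*, 35–53.
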